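\documentclass{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{assumption}{\it Assumption}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\ga}{\gamma}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\di}{{\rm d}}
\newcommand{\ddt}{\frac{\di}{\di t}}

\begin{document}
\title{A Scaling-Free Proof of Ultimate Boundedness for the Immersion and
Invariance-based Disturbance Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Xu proved that their Immersion and Invariance-based Disturbance
Observer (IIDOB) has a globally uniformly ultimately bounded estimation error
when the plant is control-affine and sufficiently smooth, the disturbance and
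its derivative are bounded, and the gains satisfy two inequalities. Their proof
divides the error by a dynamic scaling factor and bounds the quotient and the
factor with two Lyapunov functions. This note proves the theorem, for the same
observer, with one quadratic function of the unscaled errors. The only property
of the scaling factor that is used is that it is at least one. The argument
covers all positive gains, and it shows that the factor may be replaced by the
constant one. Like the original estimates, ours hold for as long as the plant
trajectory exists. The same quadratic function also yields a barrier condition
for safety, given known disturbance bounds and conditions on the relative
degrees, the tuning parameters, and the initial state.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Control Barrier Functions (CBFs) turn a safety requirement into an affine
constraint on the control input, which a Quadratic Program (QP) can enforce
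online \cite{ames}. When the plant is disturbed, the constraint needs a margin.
A Disturbance Observer (DOB) lets this margin depend on the estimation error
instead of the full size of the disturbance \cite{wangxu23,alan}, so the safety
guarantee rests on an error bound for the observer.

The classical nonlinear DOB requires a gain that is both stabilizing and a
Jacobian, which leads to a partial differential equation (PDE) \cite{chen}.
Wang and Xu \cite{wangxu} avoided solving this PDE with an Immersion and
Invariance-based DOB (IIDOB), built on the Immersion and Invariance (I\&I)
method \cite{astolfi03} and on dynamic scaling \cite{karagiannis,astolfi10}.
Their main result \cite[Theorem 1]{wangxu} states that the estimation error
$e_d$ is globally Uniformly Ultimately Bounded (UUB). Their proof, the only one
known to us, passes to the variable $z=e_d/r$, where $r$ is a dynamic scaling
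factor. A first Lyapunov function bounds $z$, with $\dot r/r$ cancelling the
residual of the PDE. A second one bounds $r$, and the two bounds are multiplied.
Each of the two stages imposes an inequality on the gains.

This note makes two contributions.
(i) We prove the theorem without scaling, under the smoothness and disturbance
assumptions of \cite{wangxu} and for arbitrary positive gains. The key
observation is that the approximate solution of the PDE has a uniformly
positive definite Jacobian, however poor the approximation is. Hence the
residual need not be cancelled. It enters the estimate for $e_d$ as an additive
\emph{linear} term, while the observer already damps it \emph{quadratically}.
(ii) We show that the resulting inequality also gives an arbitrarily small
ultimate error, the boundedness of $r$, and, under the further assumptions of
Section \ref{sec:safe}, a version of the safe controller of \cite{wangxu}.

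The observer is entirely due to \cite{wangxu}, and our tools are standard.
Completing a square against a damping term is the nonlinear damping technique
\cite{kkk}. Combining the Lyapunov functions of two subsystems is familiar from
small-gain theory \cite{jiang}, which was applied to I\&I adaptive control in
\cite{wangkellett}. In parameter estimation, an auxiliary observer was used to
get around an integrability condition in \cite{tyukin}, and a scaling-based
design that does not implement the scaling factor was given in \cite{xia}. What
we add is the observation in (i) and the proof that it permits.

Section \ref{sec:preliminary} recalls the observer and states the problem,
Section \ref{sec:dob} contains the proof, Section \ref{sec:safe} treats safe
control, and Section \ref{sec:conclusion} concludes.

\subsubsection*{\textbf{Notation}}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ stands for the Euclidean
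norm of a vector and the Frobenius norm of a matrix, and $I_n$ for the identity
matrix. A subscript $i$ selects an entry of a vector or a column of a matrix.
Gradients are rows, and $L_fh=\frac{\pa h}{\pa x}f$. Statement numbers in
\cite{wangxu} refer to its arXiv version.

\section{Background and Problem Statement}
\label{sec:preliminary}

\subsection{Background}

The plant, with an integrator at its input, is
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u+p(x)w(t),\qquad \dot u=v.
\end{equation}
Here $x\in\R^n$ and $u\in\R^m$ are measured, $v\in\R^m$ is the input, and
$w\in\R^l$ is unknown. The quantity to be estimated is the total disturbance
$d=p(x)w$.

\begin{assumption}\label{assmp}
The known functions satisfy $f,g\in C^1$ and $p\in C^2$. There are constants
$\om_0,\om_1>0$, which the observer does not use, such that $\|w\|\leq\om_0$
and $\|\dot w\|\leq\om_1$.
\end{assumption}

For gains $\ga,\eta>0$, define the $C^1$ function
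\begin{align}
\psi(x,u)=\ga+\frac{\eta}{2}\bigg[\|p\|^2
&+\sum_{i=1}^l\left\|\frac{\pa p_i}{\pa x}(f+gu)\right\|^2\nonumber\\
&+\sum_{i=1}^l\left\|\frac{\pa p_i}{\pa x}p\right\|^2\bigg].\label{psi}
\end{align}
The PDE mentioned above is $\frac{\pa\beta}{\pa x}=\psi I_n$. With the help of
a state estimate $\hat x\in\R^n$, it is solved approximately by the $C^1$
function $\beta(x,\hat x,u)$ whose entries are
\begin{equation*}
\beta_i=\int_0^{x_i}
\psi(\hat x_1,\dots,\hat x_{i-1},\tau,\hat x_{i+1},\dots,\hat x_n,u)\,\di\tau .
\end{equation*}
Let $x^{(i)}$ be $\hat x$ with its $i$-th entry replaced by $x_i$. Then
\begin{equation}\label{B}
B:=\frac{\pa\beta}{\pa x}={\rm diag}[b_1,\dots,b_n],\qquad
b_i=\psi(x^{(i)},u).
\end{equation}
Put $e=\hat x-x$, and fix any continuous functions $\delta_{ij}(x,\hat x,u)$
such that
\begin{equation}\label{delta}
\psi(x,u)-b_i=\sum_{j=1}^n\delta_{ij}e_j,\qquad i\in[n].
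\end{equation}
One choice is $\delta_{ii}=0$ and
$\delta_{ij}=-\int_0^1\frac{\pa\psi}{\pa x_j}(x+\tau(x^{(i)}-x),u)\,\di\tau$
for $j\neq i$. Let $\Delta_j={\rm diag}[\delta_{1j},\dots,\delta_{nj}]$ and
\begin{equation}\label{s}
s=\Big(\sum_{j=1}^n\|\Delta_j\|^2e_j^2\Big)^{1/2}.
\end{equation}
For gains $c,\theta,k_1,k_2>0$, the IIDOB of \cite{wangxu} is
\begin{subequations}\label{dob}
\begin{align}
\hat d&=\xi+\beta,\label{dob:d}\\
\dot\xi&=-B(f+gu+\hat d)-\frac{\pa\beta}{\pa u}v
-\frac{\pa\beta}{\pa\hat x}\dot{\hat x},\label{dob:xi}\\
\dot{\hat x}&=f+gu+\hat d-\Lambda e,\label{dob:x}\\
\Lambda&=(k_1+k_2r^2)I_n\nonumber\\
&\quad+\frac{cr^2}{2}{\rm diag}[\|\Delta_1\|^2,\dots,\|\Delta_n\|^2],
\label{dob:L}\\
\dot r&=-\theta(r-1)+\frac{c}{2}rs^2,\qquad r(0)>1.\label{dob:r}
\end{align}
\end{subequations}
Its estimation error is $e_d=\hat d-d$.

\subsection{Problem Statement}

A solution of \eqref{sys} and \eqref{dob} is a locally absolutely continuous
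trajectory on an interval $[0,t_f)$, $t_f\leq\infty$, and relations involving
derivatives hold almost everywhere. The input $v$ is any locally integrable
signal, and it may be generated by feedback. An arbitrary input can drive the
plant to infinity in finite time, so all estimates refer to the interval
$[0,t_f)$.

Following \cite[Definition 4.6]{khalil}, we call $e_d$ globally UUB if there is
a constant $\varrho$ with the following property. For each $a>0$ there is a
time $T(a)$ such that $\|(e_d(t_0),e(t_0))\|\leq a$ implies
$\|e_d(t)\|\leq\varrho$ for $t\geq t_0+T(a)$. Neither $\varrho$ nor $T(a)$ may
depend on $t_0$ or on the solution. This asks slightly more than the estimates
in \cite{wangxu} provide, since their transient also depends on the initial
value of $r$.

\begin{problem}\label{prob}
Prove \cite[Theorem 1]{wangxu}: if Assumption \ref{assmp} holds and
\begin{equation}\label{gains}
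\kappa:=\ga-\frac{n}{2c}-\theta>0,\qquad k_2>\frac{1}{4\kappa},
\end{equation}
then the error $e_d$ of the observer \eqref{dob} is globally UUB.
\end{problem}

\section{IIDOB Analysis}
\label{sec:dob}

In this section we solve Problem \ref{prob} without using \eqref{gains}. Define
the constants
\begin{align*}
k&=k_1+k_2, & \nu&=\frac{2}{\eta}(\om_1^2+\om_0^2+\om_0^4),\\
\mu&=\min\Big\{\frac{\ga}{2},k\Big\}, & \sigma&=\nu+\frac{n\nu^2}{2ck\ga^3}.
\end{align*}

\begin{theorem}\label{thm:dob}
Let Assumption \ref{assmp} hold, and let $\ga,\eta,c,\theta,k_1,k_2$ be any
positive numbers. Along every solution of \eqref{sys} and \eqref{dob}, the
function $V=\|e_d\|^2+\frac{\ga k}{2}\|e\|^2$ satisfies
\begin{equation}\label{dotV}
\dot V\leq-\mu V+\sigma .
\end{equation}
Consequently, for $0\leq t_0\leq t<t_f$,
\begin{equation}\label{bound}
\|e_d(t)\|^2\leq V(t)\leq V(t_0)\exp(-\mu(t-t_0))+\frac{\sigma}{\mu},
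\end{equation}
and $e_d$ is globally UUB. The same holds if the solution of \eqref{dob:r} is
replaced by any continuous signal $r\geq1$, such as $r\equiv1$.
\end{theorem}

\begin{IEEEproof}
The right side of \eqref{dob:r} is positive when $0<r<1$, so $r\geq1$ at all
times. We make no other use of \eqref{dob:r}.

By the chain rule and \eqref{dob:xi}, $\dot{\hat d}=-Be_d$. Together with
\eqref{sys} and \eqref{dob:x}, this gives
\begin{equation}\label{err}
\dot e_d=-Be_d-\dot d,\qquad \dot e=e_d-\Lambda e .
\end{equation}
The Cauchy--Schwarz inequality, applied to the $2l+1$ terms of
\begin{equation*}
\dot d=p\dot w+\sum_{i=1}^l\frac{\pa p_i}{\pa x}(f+gu)w_i
+\sum_{i=1}^l\frac{\pa p_i}{\pa x}p\,ww_i,
\end{equation*}
yields
$\|\dot d\|^2\leq\frac{2}{\eta}(\psi-\ga)(\|\dot w\|^2+\|w\|^2+\|w\|^4)
\leq\nu\psi$.

Let $b=\min_i b_i$. Each $b_i$ is a value of the function $\psi$, so
$b\geq\ga$. Since $|\delta_{ij}|\leq\|\Delta_j\|$, \eqref{delta} and
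Cauchy--Schwarz give $\psi\leq b+\sqrt n\,s$. Therefore
$\|\dot d\|^2/b\leq\nu+\nu\sqrt n\,s/\ga$. By \eqref{err}, \eqref{dob:L},
$r\geq 1$, and Young's inequality,
\begin{align}
\ddt\|e_d\|^2&\leq-2b\|e_d\|^2+2\|e_d\|\|\dot d\|
\leq-b\|e_d\|^2+\frac{\|\dot d\|^2}{b}\nonumber\\
&\leq-\ga\|e_d\|^2+\nu+\frac{\nu\sqrt n}{\ga}s,\label{ined}\\
\ddt\|e\|^2&\leq-2k\|e\|^2+2\|e\|\|e_d\|-cr^2s^2\nonumber\\
&\leq-k\|e\|^2+\frac1k\|e_d\|^2-cr^2s^2.\label{ine}
\end{align}
Adding $\frac{\ga k}{2}$ times \eqref{ine} to \eqref{ined}, we obtain
\begin{equation*}
\dot V\leq-\mu V+\nu+\frac{\nu\sqrt n}{\ga}s-\frac{c\ga k}{2}s^2
\leq-\mu V+\sigma,
\end{equation*}
where the last step maximizes over $s$. This is \eqref{dotV}, and integration
gives \eqref{bound}. If $\|(e_d(t_0),e(t_0))\|\leq a$, then
$V(t_0)\leq\max\{1,\ga k/2\}a^2$, so $e_d$ is globally UUB with any
$\varrho>\sqrt{\sigma/\mu}$.
\end{IEEEproof}

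Problem \ref{prob} is now solved, and nothing below is needed for it.

\begin{remark}
The proof in \cite{wangxu} writes $B=\psi I_n-\sum_j\Delta_je_j$ and bounds the
second part in norm. This discards the fact that $B\geq\ga I_n$, and in unscaled
variables it leaves a term of order $s\|e_d\|^2$. The available negative terms,
of orders $\|e_d\|^2$ and $s^2$, cannot dominate this product globally, which
is why scaling is brought in. In \eqref{ined} the matrix $B$ is kept whole, and
\eqref{delta} is applied to the forcing term, so that $s$ appears alone. This
removes the variable $z$ and its dynamics, the second Lyapunov function, the
upper bound on $r$, and both inequalities in \eqref{gains}. By contrast,
estimating $\dot d$ in a single step is only bookkeeping, and it would shorten
the original proof too.
\end{remark}

The analysis in \cite{wangxu} has two by-products: the ultimate error is small
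for large $\ga$, and $r$ is bounded. Both follow from \eqref{ined} and
\eqref{ine} as well.

\begin{proposition}\label{prop}
Let Assumption \ref{assmp} hold, and consider a solution of \eqref{sys} and
\eqref{dob} with any positive gains.

(i) If $t_f=\infty$, then
\begin{equation}\label{ult}
\limsup_{t\to\infty}\|e_d(t)\|^2\leq\frac{4\nu}{\ga}
+\frac{n\nu^2}{c\mu k\ga^3}.
\end{equation}
The right side tends to zero as $\ga\to\infty$ or as $\eta\to\infty$, with the
other gains fixed.

(ii) The factor $r$ is bounded, and $(\hat x,\xi)$ is bounded on every interval
on which $(x,u)$ is bounded. Thus the observer cannot escape to infinity before
the plant does.
\end{proposition}

\begin{IEEEproof}
(i) Let $U=\|e_d\|^2+\mu k\|e\|^2$ and
$\sigma_1=\nu+n\nu^2/(4c\mu k\ga^2)$. Add $\mu k$ times \eqref{ine} to
\eqref{ined} and maximize over $s$. Since $\mu\leq\ga/2$, we have
$\sigma\leq\sigma_1$ and
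\begin{equation*}
\dot U\leq-\frac{\ga}{2}\|e_d\|^2+\sigma_1
\leq-\frac{\ga}{2}U+\mu V+\sigma_1 .
\end{equation*}
By \eqref{bound}, $\limsup\mu V\leq\sigma_1$. Hence
$\limsup U\leq4\sigma_1/\ga$, which implies \eqref{ult}.

(ii) Let $R=\|e\|^2+2(r-1)$. From \eqref{ine}, \eqref{dob:r}, and $r\leq r^2$
we get $\dot R\leq-\min\{k,\theta\}R+\|e_d\|^2/k$. As $e_d$ is bounded, so are
$R$, $e$, and $r$. The remaining claim follows from $\hat x=x+e$ and
$\xi=p(x)w+e_d-\beta(x,\hat x,u)$.
\end{IEEEproof}

\begin{remark}
Under \eqref{gains}, the bound on $\limsup\|e_d\|^2$ in
\cite[Remark 3]{wangxu} is $P=\om(\theta+2\om)/(\kappa\chi)$, where
$\om=(\om_1^2+l\om_0^2+l\om_0^4)/(2\eta)$ and
$\chi=\min\{2\kappa-\frac{1}{2k_2},2k_1,\theta\}$. This can be smaller than the
right side of \eqref{ult}, but only by an absolute factor. Indeed,
$\nu\leq4\om$, $n/c<2\ga$, $k\ga>1/4$, and $\mu\geq\chi/2$, so that right side
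is at most $16\om/\ga+256\om^2/(\chi\ga)\leq128P$. In the other direction, $P$
diverges as $\theta\to0$ or $k_2\to1/(4\kappa)$, while \eqref{ult} stays
finite.
\end{remark}

\section{Application to Safe Control}
\label{sec:safe}

The safe controller of \cite[Section IV]{wangxu} is expressed through the
scaled error $z$. In this section we repeat its filter and its two barrier
steps with $V$ in place of $\|z\|^2$, to show that \eqref{dotV} suffices for
this application. The margins that result differ from those of
\cite[Theorem 2]{wangxu}, so we obtain a counterpart of that theorem and not
the identical statement. Any choice of $r$ allowed in Theorem \ref{thm:dob} may
be used. The bounds $\om_0,\om_1$ are now assumed known.

Choose $T_1>0$ and $T_2>1/(2\mu)$, and filter the estimate by
\begin{equation}\label{filter}
\dot{\hat d}_f=-(T_1+T_2\|B\|^2)e_f,\qquad e_f=\hat d_f-\hat d .
\end{equation}
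Since $\dot e_f=-(T_1+T_2\|B\|^2)e_f+Be_d$, Young's inequality gives
$\ddt\|e_f\|^2\leq-2T_1\|e_f\|^2+\|e_d\|^2/(2T_2)$. By \eqref{dotV}, the
function $V_f=V+\|e_f\|^2$ therefore satisfies
\begin{equation}\label{dotVf}
\dot V_f\leq-\zeta V_f+\sigma,\qquad
\zeta=\min\Big\{2T_1,\mu-\frac{1}{2T_2}\Big\}.
\end{equation}

Let the safe set be $\{x:h(x)\geq0\}$. Fix an integer $\iota\geq1$ and positive
constants $\rho,\la_0,\dots,\la_\iota$ with $\la_{\iota-1},\la_\iota<\zeta$.
Put $h_0=h$ and, as for exponential CBFs \cite{nguyen},
$h_i=L_fh_{i-1}+\la_{i-1}h_{i-1}$ for $i\in[\iota-1]$. Then define
$M_{\iota-1}$, $h_\iota(x,u,\hat d_f)$, and $M_\iota$, in this order, by
\begin{align*}
M_j&=\frac{\|\pa h_j/\pa x\|^2}{2\rho(\zeta-\la_j)}+\rho\sigma,
\qquad j\in\{\iota-1,\iota\},\\
h_\iota&=\frac{\pa h_{\iota-1}}{\pa x}(f+gu+\hat d_f)
+\la_{\iota-1}h_{\iota-1}-M_{\iota-1}.
\end{align*}

\begin{theorem}\label{thm:cbf}
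Let Assumption \ref{assmp} hold, with the parameters chosen as above. Suppose
that $h_0,\dots,h_{\iota-1}\in C^2$, and that $L_gh_i\equiv0$ and
$L_ph_i\equiv0$ for $0\leq i\leq\iota-2$. Consider a solution of \eqref{sys},
\eqref{dob}, and \eqref{filter} such that, at $t=0$, $h_i\geq0$ for
$0\leq i\leq\iota-2$ and $\min\{h_{\iota-1},h_\iota\}\geq\rho V_f$. If
\begin{equation}\label{cbf}
\frac{\pa h_\iota}{\pa x}(f+gu+\hat d)+\frac{\pa h_\iota}{\pa u}v
+\frac{\pa h_\iota}{\pa\hat d_f}\dot{\hat d}_f+\la_\iota h_\iota\geq M_\iota
\end{equation}
holds along this solution, then $h(x(t))\geq0$ on $[0,t_f)$.
\end{theorem}

\begin{IEEEproof}
Let $j\in\{\iota-1,\iota\}$, and suppose that some signal $\varepsilon$
satisfies
\begin{equation}\label{step}
\dot h_j+\la_jh_j\geq M_j-\frac{\pa h_j}{\pa x}\varepsilon,\qquad
\|\varepsilon\|^2\leq2V_f .
\end{equation}
By \eqref{dotVf} and Young's inequality, $H=h_j-\rho V_f$ then satisfies
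\begin{equation*}
\dot H+\la_jH\geq\frac{\|\pa h_j/\pa x\|^2}{2\rho(\zeta-\la_j)}
-\frac{\pa h_j}{\pa x}\varepsilon
+\frac{\rho(\zeta-\la_j)}{2}\|\varepsilon\|^2\geq0 .
\end{equation*}
Since $H(0)\geq0$, it follows that $h_j\geq H\geq0$.

Condition \eqref{cbf} gives \eqref{step} for $j=\iota$ with $\varepsilon=e_d$,
so $h_\iota\geq0$. By the definition of $h_\iota$, this gives \eqref{step} for
$j=\iota-1$ with $\varepsilon=\hat d_f-d=e_d+e_f$, so $h_{\iota-1}\geq0$.
Finally, $\dot h_i+\la_ih_i=h_{i+1}$ for $i\leq\iota-2$, and downward induction
yields $h_0\geq0$.
\end{IEEEproof}

\begin{remark}
Condition \eqref{cbf} involves only known signals and is affine in $v$, so it
can serve as the constraint of a QP. It is feasible wherever
$\pa h_\iota/\pa u=L_gh_{\iota-1}\neq0$. With $\hat x(0)=x(0)$ and
$\hat d_f(0)=\hat d(0)$, the initial conditions can be checked through
$V_f(0)\leq(\|\hat d(0)\|+\om_0\|p(x(0))\|)^2$.
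\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under the smoothness and disturbance assumptions of Wang and Xu, the ultimate
boundedness of the IIDOB error follows from a weighted sum of two elementary
inequalities. The proof allows all positive gains and does not need the scaling
factor to evolve. It relies on the approximate Jacobian being uniformly positive
definite, and it makes no claim about I\&I observers that lack this property.

\begin{thebibliography}{99}

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function
based quadratic programs for safety critical systems,'' \emph{IEEE Trans.
Autom. Control}, vol.~62, no.~8, pp. 3861--3876, 2017.

\bibitem{wangxu23}
Y.~Wang and X.~Xu, ``Disturbance observer-based robust control barrier
functions,'' in \emph{Proc. American Control Conference}, 2023.

\bibitem{alan}
A.~Alan, T.~G. Molnar, E.~Da\c{s}, A.~D. Ames, and G.~Orosz, ``Disturbance
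observers for robust safety-critical control with control barrier functions,''
\emph{IEEE Control Syst. Lett.}, vol.~7, 2023.

\bibitem{chen}
W.-H. Chen, J.~Yang, L.~Guo, and S.~Li, ``Disturbance-observer-based control
and related methods---An overview,'' \emph{IEEE Trans. Ind. Electron.},
vol.~63, no.~2, pp. 1083--1095, 2016.

\bibitem{wangxu}
Y.~Wang and X.~Xu, ``Immersion and invariance-based disturbance observer and
its application to safe control,'' \emph{IEEE Trans. Autom. Control}, vol.~69,
pp. 8782--8789, 2024; arXiv:2309.06718.

\bibitem{astolfi03}
A.~Astolfi and R.~Ortega, ``Immersion and invariance: A new tool for
stabilization and adaptive control of nonlinear systems,'' \emph{IEEE Trans.
Autom. Control}, vol.~48, no.~4, pp. 590--606, 2003.

\bibitem{karagiannis}
D.~Karagiannis, M.~Sassano, and A.~Astolfi, ``Dynamic scaling and observer
design with application to adaptive control,'' \emph{Automatica}, vol.~45,
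no.~12, pp. 2883--2889, 2009.

\bibitem{astolfi10}
A.~Astolfi, R.~Ortega, and A.~Venkatraman, ``A globally exponentially
convergent immersion and invariance speed observer for mechanical systems with
non-holonomic constraints,'' \emph{Automatica}, vol.~46, no.~1, pp. 182--189,
2010.

\bibitem{kkk}
M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c, \emph{Nonlinear and
Adaptive Control Design}. Wiley, 1995.

\bibitem{jiang}
Z.-P. Jiang, I.~M.~Y. Mareels, and Y.~Wang, ``A Lyapunov formulation of the
nonlinear small-gain theorem for interconnected ISS systems,''
\emph{Automatica}, vol.~32, no.~8, pp. 1211--1215, 1996.

\bibitem{wangkellett}
L.~Wang and C.~M. Kellett, ``Robust I\&I adaptive tracking control of systems
with nonlinear parameterization: An ISS perspective,'' arXiv:2102.13411, 2021.

\bibitem{tyukin}
I.~Tyukin, D.~Prokhorov, and C.~van Leeuwen, ``Parameter estimation and control
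for a class of systems with nonlinear parametrization,'' arXiv:math/0409144,
2004.

\bibitem{xia}
D.~Xia and X.~Yue, ``Dynamic scaling-based adaptive control without scaling
factor: With application to Euler--Lagrange systems,'' \emph{Int. J. Robust
Nonlinear Control}, vol.~31, 2021.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{nguyen}
Q.~Nguyen and K.~Sreenath, ``Exponential control barrier functions for
enforcing high relative-degree safety-critical constraints,'' in \emph{Proc.
American Control Conference}, 2016.

\end{thebibliography}
\end{document}
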